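\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Ph}{P_{\hat{22}}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A scalar linear-quadratic stochastic delayed control problem and its closed-form resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lefebvre and Miller minimized $\E[X_T^2]$ under the scalar dynamics $dX_t=\alpha_{t-d}(b\,dt+\sigma\,dW_t)$ by means of four coupled Riccati partial differential equations, which they solved under a restriction on the horizon. We give a short proof of their result, valid for all constants $b\in\R$, $\sigma\neq0$, $d>0$ and $T>0$. The four kernels are explicit in terms of one piecewise polynomial function, which solves a linear delay equation. Existence is then a substitution, and optimality follows from the It\^o isometry. Uniqueness, among bounded kernels that are absolutely continuous along characteristics, follows from Gronwall's lemma. For $b\ne0$ and $T>d$ we also obtain the one-asset Markowitz frontier with execution delay in closed form.
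\end{abstract}

\tableofcontents

\section{Introduction}

When a decision takes effect only after a lag, the decisions still awaiting execution become part of the state, and the control problem becomes infinite dimensional. This happens for instance in portfolio selection with execution delay, where the lagged control multiplies the noise as well as the drift. Infinite dimensional formulations are given by \citet{Ich} for deterministic systems and by \citet{FF} for a delayed control in the diffusion term. For general stochastic linear-quadratic problems with delay, see \citet{Ni} in discrete time and \citet{MWZ} in continuous time.

\citet{LM} studied the scalar model $dX_t=\alpha_{t-d}(b\,dt+\sigma\,dW_t)$ with cost $\E[X_T^2]$. Their main result has three parts: a system of Riccati PDEs yields the optimal feedback and the value (Theorem 3.1), this feedback is admissible (Proposition 3.2), and the system has a unique solution if the horizon is short enough (Proposition 3.3). The first part uses It\^o's formula for a quadratic functional of the past control, together with localization. The second uses a contraction in a weighted norm. The third, adapted from \citet{Ale}, combines another contraction with Lipschitz estimates, a continuation argument and a study of the signs of the kernels.

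A second line of work replaces the state by its prediction one delay ahead. This is the reduction of \citet{Art}, developed for It\^o systems by \citet{ZX} and \citet{XZ}, and it is the earlier work closest to our approach. In the present model, equations (11)--(15) of \citet{XZ} reduce, away from the terminal time, to the scalar equation \eqref{eq:p} below. Their verification result (Lemma 4) takes the solvability of these equations as a hypothesis.

\medskip
\noindent\textbf{Main contributions.} We prove all three parts of the result of Lefebvre and Miller for every $b\in\R$, $\sigma\ne0$, $d>0$ and $T>0$. The proof rests on two observations. First, the whole Riccati system is solved by multiples of a single function $p$ of one variable. Second, the equation for $q=1/p$ is \emph{linear}, so that
\[
q(t)=1+\sum_{n\ge1}\frac{(b/\sigma)^{2n}}{n!}\,(T-t-nd)_+^n .
\]
Since $q\geq1$, the solution is global and positive, and no restriction on the horizon is needed. The optimal control is given by an explicit recursion, and one covariance computation shows that it is optimal. We use no fixed point theorem, continuation argument or localization.

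The tools are classical. The predictor is Artstein's. Passing to the reciprocal is Bernoulli's substitution, and $q$ is the delayed exponential produced by the method of steps, see \citet{KIS}. The covariance computation is the projection argument of quadratic hedging, see \citet{Sch} and, under partial information, \citet{MTT}. What we add is the explicit solution of the Riccati system and the resulting proof, which we have not found in the literature.

\medskip
\noindent\textbf{Outline of the paper.} Section \ref{sec:form} states the problem and introduces the candidate solution. Section \ref{sec:ver} contains the verification, admissibility and existence results. Section \ref{sec:mv} applies them to portfolio selection. The Riccati system is treated in Appendix \ref{app}.

\medskip
\noindent\textbf{Notations.} Throughout, $b\in\R$, $\sigma\neq0$, $d>0$ and $T>0$ are constants, and
\[
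\lambda=b/\sigma,\qquad \chi(t)=1_{\{t\le T-d\}},\qquad u_+=\max(u,0).
\]
The process $W$ is a real Brownian motion with respect to a filtration $\mathbb F$ satisfying the usual conditions. Controls are identified when they agree $dt\otimes d\mathbb P$-almost everywhere. Statement numbers for \citet{LM} refer to the arXiv version.

\section{Formulation of the problem and heuristic approach}\label{sec:form}

Fix $z=(x,\gamma)\in\R\times L^2([-d,0],\R)$. Let $\Acal$ be the set of progressively measurable real processes $\alpha$ with $\E\int_0^T\alpha_t^2\,dt<\infty$, extended by $\alpha_s=\gamma_s$ for $s\in[-d,0)$. The problem is to minimize over $\Acal$
\begin{equation}\label{eq:pb}
J(\alpha)=\E\big[(X^\alpha_T)^2\big],\qquad X_t^\alpha=x+\int_0^t\alpha_{s-d}\,(b\,ds+\sigma\,dW_s).
\end{equation}
By Doob's inequality, $\E[\sup_{t\le T}|X^\alpha_t|^2]<\infty$ for all $\alpha\in\Acal$, so $\Acal$ is the admissible class of \citet{LM}. Their Riccati system, for $t\in[0,T]$ and $s,r\in[-d,0]$, is
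\begin{equation}\label{eq:ric}
\begin{aligned}
&\dot P_{11}(t)=\frac{P_{12}(t,0)^2}{\Ph(t,0)}, &&(\partial_t-\partial_s)P_{12}(t,s)=\frac{P_{12}(t,0)P_{22}(t,s,0)}{\Ph(t,0)},\\
&(\partial_t-\partial_s)\Ph(t,s)=0, &&(\partial_t-\partial_s-\partial_r)P_{22}(t,s,r)=\frac{P_{22}(t,s,0)P_{22}(t,0,r)}{\Ph(t,0)},
\end{aligned}
\end{equation}
with boundary conditions
\begin{equation}\label{eq:bd}
\begin{aligned}
&P_{12}(t,-d)=bP_{11}(t), &&\Ph(t,-d)=\sigma^2P_{11}(t),\\
&P_{22}(t,s,-d)=bP_{12}(t,s), &&P_{22}(t,-d,r)=bP_{12}(t,r),
\end{aligned}
\end{equation}
and final conditions
\begin{equation}\label{eq:fin}
P_{11}(T)=1,\qquad P_{12}(T,s)=\Ph(T,s)=P_{22}(T,s,r)=0\quad\text{for }s,r>-d.
\end{equation}
A quotient with zero denominator is read as $0$. The \emph{characteristics} are the segments $h\mapsto t+h$, $h\mapsto(t+h,s-h)$ and $h\mapsto(t+h,s-h,r-h)$ in the respective domains.

\begin{definition}\label{def:sol}
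A solution of \eqref{eq:ric}--\eqref{eq:fin} is a quadruple $P=(P_{11},P_{12},\Ph,P_{22})$ of bounded Borel functions with the following properties. Along every characteristic, each kernel is absolutely continuous, with derivative given almost everywhere by \eqref{eq:ric}. Conditions \eqref{eq:bd} and \eqref{eq:fin} hold. Finally, $\Ph(t,0)>0$ for $0\le t<T-d$.
\end{definition}

\begin{remark}
Definition 2.6 of \citet{LM} asks for piecewise absolutely continuous kernels, and their Appendix A interprets the equations by integrating them along characteristics, as we do. Jumps along a characteristic must be excluded, since otherwise the system could be restarted from arbitrary data at an intermediate time. We require no regularity across characteristics, and the solution we find is piecewise Lipschitz. Exceptional null sets are dealt with in Remark \ref{rem:null}.
\end{remark}

To guess the solution, add to the state the mean effect of the pending decisions that will be executed by time $T$:
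\[
Y^\alpha_t=X_t^\alpha+b\int_{t-d}^t\chi(s)\alpha_s\,ds .
\]
The delay then disappears from the drift:
\begin{equation}\label{eq:Y}
dY^\alpha_t=b\chi(t)\alpha_t\,dt+\sigma\alpha_{t-d}\,dW_t,\qquad Y_0^\alpha=y:=x+b\int_{-d}^0\chi(s)\gamma_s\,ds,\qquad Y^\alpha_T=X^\alpha_T.
\end{equation}
Each pending decision $\alpha_s$ also creates a variance $\sigma^2\alpha_s^2\,ds$ at time $s+d$. This suggests that the value at time $t$ is
\[
p(t)(Y_t^\alpha)^2+\sigma^2\int_{t-d}^t\chi(s)p(s+d)\alpha_s^2\,ds
\]
for some function $p$. Expanding the square gives the kernels
\begin{equation}\label{eq:P}
\boxed{\;
\begin{aligned}
&P_{11}(t)=p(t), &&P_{12}(t,s)=b\,p(t)\chi(t+s),\\
&\Ph(t,s)=\sigma^2p(t+s+d)\chi(t+s),\quad &&P_{22}(t,s,r)=b^2p(t)\chi(t+s)\chi(t+r).
\end{aligned}\;}
\end{equation}
The first equation of \eqref{eq:ric} becomes
\begin{equation}\label{eq:p}
\dot p(t)=\lambda^2\chi(t)\,\frac{p(t)^2}{p(t+d)},
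\end{equation}
which is linear in $1/p$. We therefore \emph{define}, for $t\geq0$,
\begin{equation}\label{eq:q}
q(t)=1+\sum_{n\ge1}\frac{\lambda^{2n}}{n!}(T-t-nd)_+^n,\qquad p(t)=\frac1{q(t)},\qquad \kappa(t)=\frac b{\sigma^2}\,\chi(t)\,q(t+d).
\end{equation}
The sum is finite. The function $q$ is bounded and Lipschitz, with $q\ge1$ and $q(T)=1$. Differentiating term by term gives, for $t\neq T-d$,
\begin{equation}\label{eq:dq}
\dot q(t)=-\lambda^2\chi(t)q(t+d)=-b\kappa(t),\qquad\text{hence}\qquad \dot p(t)=b\kappa(t)p(t)^2,
\end{equation}
and the last identity is \eqref{eq:p}. In Sections \ref{sec:ver} and \ref{sec:one}, $P$ denotes the kernels \eqref{eq:P} for this function $p$. The proofs do not rely on the guess that led to them.

\section{Verification and existence results}\label{sec:ver}

The feedback of \citet{LM} is $\alpha_t=0$ for $t>T-d$ and
\[
\alpha_t=-\frac1{\Ph(t,0)}\Big\{P_{12}(t,0)X_t^\alpha+\int_{t-d}^tP_{22}(t,0,s-t)\alpha_s\,ds\Big\}\qquad\text{for }t\le T-d.
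\]
(Their display (3.1) has the misprint $P_{11}(t,0)$ for $P_{12}(t,0)$.) By \eqref{eq:P}, this is exactly
\begin{equation}\label{eq:fb}
\alpha_t=-\kappa(t)\,p(t)\,Y^\alpha_t,\qquad t\in[0,T].
\end{equation}

\begin{theorem}[Verification]\label{thm:ver}
Let $\alpha^*\in\Acal$ satisfy \eqref{eq:fb}. Then $\alpha^*$ minimizes $J$ over $\Acal$, we have $\E[X_T^{\alpha^*}]=p(0)y$, and the minimal cost is
\begin{equation}\label{eq:V}
V(z)=p(0)y^2+\sigma^2\int_{-d}^0\chi(s)p(s+d)\gamma_s^2\,ds.
\end{equation}
Equivalently, by \eqref{eq:P},
\[
V(z)=P_{11}(0)x^2+2x\int_{-d}^0P_{12}(0,s)\gamma_s\,ds+\int_{-d}^0\Ph(0,s)\gamma_s^2\,ds+\int_{[-d,0]^2}P_{22}(0,s,r)\gamma_s\gamma_r\,ds\,dr.
\]
\end{theorem}

\begin{proof}
Put $M=pY^{\alpha^*}$. By \eqref{eq:Y} and \eqref{eq:dq}, the drift of $M$ is $bp\,(\kappa pY^{\alpha^*}+\chi\alpha^*)$, which vanishes by \eqref{eq:fb}. Thus
\begin{equation}\label{eq:M}
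\alpha^*_t=-\kappa(t)M_t,\qquad M_t=p(0)y+\sigma\int_0^tp(s)\alpha^*_{s-d}\,dW_s .
\end{equation}
So $M$ is a square integrable martingale with mean $p(0)y$, and $M_T=X_T^{\alpha^*}$.

Let $\alpha\in\Acal$. By \eqref{eq:Y},
\[
X^\alpha_T=y+b\int_0^T\chi(t)\alpha_t\,dt+\sigma\int_0^T\alpha_{t-d}\,dW_t.
\]
Multiply by $M_T$ and take expectations. We use $\E[M_T\alpha_t]=\E[M_t\alpha_t]$ for the first integral and the It\^o isometry for the second:
\begin{align*}
\E[M_TX_T^\alpha]&=p(0)y^2+b\,\E\int_0^T\chi(t)M_t\alpha_t\,dt+\sigma^2\,\E\int_{-d}^{T}\chi(t)p(t+d)\alpha_t^*\alpha_t\,dt\\
&=V(z)+\E\int_0^T\chi(t)\big(bM_t+\sigma^2p(t+d)\alpha^*_t\big)\alpha_t\,dt\;=\;V(z),
\end{align*}
because $\chi(t)\sigma^2p(t+d)\alpha_t^*=-\chi(t)bM_t$ by \eqref{eq:M}. The choice $\alpha=\alpha^*$ gives $J(\alpha^*)=\E[M_T^2]=V(z)$. For general $\alpha$ we get $J(\alpha)-V(z)=\E[(X_T^\alpha-M_T)^2]\ge0$.
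\end{proof}

\begin{proposition}\label{prop:adm}
Exactly one $\alpha^*\in\Acal$ satisfies \eqref{eq:fb}.
\end{proposition}

\begin{proof}
The formula for $M_t$ in \eqref{eq:M} involves $\alpha^*$ only on $[-d,t-d]$. Starting from $\gamma$, the relations \eqref{eq:M} therefore define $\alpha^*$ explicitly on $[0,d]$, then on $[d,2d]$, and so on up to $T$. Since $p$ and $\kappa$ are bounded, the It\^o isometry gives square integrability at each step. Hence \eqref{eq:M} has exactly one solution in $\Acal$.

We saw above that \eqref{eq:fb} implies \eqref{eq:M}. Conversely, \eqref{eq:M} and \eqref{eq:dq} give
\[
d\big(q(t)M_t\big)=-b\kappa(t)M_t\,dt+\sigma\alpha^*_{t-d}\,dW_t=dY_t^{\alpha^*},\qquad q(0)M_0=y.
\]
So $M=pY^{\alpha^*}$, and \eqref{eq:fb} holds.
\end{proof}

We turn to the Riccati system. \citet{LM} state their condition and their lower bound in terms of the sequence
\[
a_0=1,\qquad a_{n+1}=a_n-d\lambda^2/a_n .
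\]

\begin{proposition}\label{prop:ric}
For all $b\in\R$, $\sigma\ne0$, $d>0$ and $T>0$, the kernels \eqref{eq:P} are the unique solution of \eqref{eq:ric}--\eqref{eq:fin} in the sense of Definition \ref{def:sol}. Moreover:
\begin{enumerate}
\item[(i)] $e^{-\lambda^2T}\le P_{11}(0)\le1$, and $P_{11}(0)<1$ if and only if $b\neq0$ and $T>d$;
\item[(ii)] if $a_0,\dots,a_n>0$ and $T\le nd$, then $a_n\le P_{11}(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Since \eqref{eq:P} is the only solution, Theorem \ref{thm:ver} and Proposition \ref{prop:adm} contain Theorem 3.1 and Proposition 3.2 of \citet{LM}, and the hypotheses of those statements always hold. The assumption $\sigma\neq0$ cannot be dropped: if $\sigma=0$ and $T>d$, the equations force $\Ph\equiv0$, and there is no solution.

\begin{remark}
Let $\Ncal=\inf\{n\ge1:a_n>0,\ a_{n+1}\le0\}$, which is finite only if $b\ne0$. Proposition 3.3 of \citet{LM} asserts existence, uniqueness and $0<a_\Ncal\le P_{11}(0)<1$ when $\Ncal\ge2$ and $T<\Ncal d$. This is Proposition \ref{prop:ric} with $n=\Ncal$. Two conventions are tacit in their inequality, and both are needed. One is $T>d$, without which $P_{11}(0)=1$. The other is $a_1>0$, so that $a_0,\dots,a_\Ncal>0$, as their induction requires. Without it, $d\lambda^2=2$ would give the sequence $1,-1,1,-1,\dots$ and $a_\Ncal=1$.
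\end{remark}

The restriction on the horizon came from estimating $|P_{12}(t,0)|$ by $|b|$, which leaves room for $P_{11}$ to reach zero. In fact $P_{12}(t,0)=bP_{11}(t)$ for $t\le T-d$, so the source term of $P_{11}$ is quadratic in $P_{11}$ itself. For example, on $[T-2d,T-d]$ we have $P_{11}(t)=(1+\lambda^2(T-d-t))^{-1}$, which is positive however large $d\lambda^2$ is.

\section{Applications to mean-variance portfolio selection with execution delay}\label{sec:mv}

\subsection{One asset with delay}\label{sec:one}

Interpret $X^\alpha$ as the wealth of an investor whose order $\alpha_t$, in an asset with volatility $\sigma$ and risk premium $\lambda$, is executed at time $t+d$. Given $c\in\R$, the Markowitz problem is to minimize $\Var(X_T^\alpha)$ over all $\alpha\in\Acal$ with $\E[X_T^\alpha]=c$. As usual, it reduces to a quadratic problem with a shifted target, see \citet{ZL}.

\begin{theorem}\label{thm:mv}
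Assume $b\ne0$ and $T>d$, and let $\xi^*=(c-p(0)y)/(1-p(0))$. The feedback $\alpha^*_t=-\kappa(t)p(t)(Y_t^{\alpha^*}-\xi^*)$ defines an admissible control which solves the Markowitz problem, and
\begin{equation}\label{eq:front}
\Var(X_T^{\alpha^*})=\frac{(y-c)^2}{q(0)-1}+\sigma^2\int_{-d}^0p(s+d)\gamma_s^2\,ds .
\end{equation}
\end{theorem}

\begin{proof}
Here $p(0)<1$ by \eqref{eq:q}. Apply Proposition \ref{prop:adm} and Theorem \ref{thm:ver} with $x-\xi^*$ in place of $x$. They show that $\alpha^*$ is admissible, that it minimizes $\E[(X_T^\alpha-\xi^*)^2]$, and that
\[
\E[X_T^{\alpha^*}]=\xi^*+p(0)(y-\xi^*)=c.
\]
Every control with $\E[X^\alpha_T]=c$ satisfies $\Var(X_T^\alpha)=\E[(X^\alpha_T-\xi^*)^2]-(c-\xi^*)^2$, so $\alpha^*$ is optimal. Formula \eqref{eq:front} follows from \eqref{eq:V}, since $c-\xi^*=p(0)(y-\xi^*)$ and $y-\xi^*=(y-c)/(1-p(0))$.
\end{proof}

\begin{remark}
This is the strategy of Theorem 5.2 in \citet{LM}, without their upper bound on $T$. The variance printed there agrees with \eqref{eq:front} when $\int_{-d}^0\gamma_s\,ds=0$, but not in general. Inserting their multiplier $\eta^*=c-\xi^*$ into their dual problem gives \eqref{eq:front}.
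\end{remark}

\subsection{One asset with delay and one without}

In their Section 5.2, \citet{LM} consider an undelayed asset with risk premium $\lambda_1$ and a delayed asset with risk premium $\lambda_2$ and volatility $\sigma_2$, the two having correlation $\rho$. The corresponding Riccati system is \eqref{eq:ric}--\eqref{eq:fin} with
\[
b=\sigma_2(\lambda_2-\rho\lambda_1),\qquad\sigma^2=\sigma_2^2(1-\rho^2),
\]
and with the terms
\[
\lambda_1^2P_{11}(t),\qquad\lambda_1^2P_{12}(t,s),\qquad\lambda_1^2P_{12}(t,s)P_{12}(t,r)/P_{11}(t)
\]
added to the right-hand sides of the equations for $P_{11}$, $P_{12}$ and $P_{22}$ respectively. They assume that this system has a solution. The same substitution provides one.

\begin{proposition}
If $\sigma_2\ne0$ and $|\rho|<1$, then for all $d,T>0$ the two-asset system is solved by \eqref{eq:P} with $p=1/\bar q$, where
\[
\bar q(t)=e^{\lambda_1^2(T-t)}\Big(1+\sum_{n\ge1}\frac{\lambda^{2n}e^{-n\lambda_1^2d}}{n!}(T-t-nd)_+^n\Big).
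\]
\end{proposition}

\begin{proof}
As in \eqref{eq:dq}, the derivative of $\bar q$ is $-\lambda_1^2\bar q(t)-\lambda^2\chi(t)\bar q(t+d)$. Hence
\[
\dot p(t)=\lambda_1^2p(t)+\lambda^2\chi(t)p(t)^2/p(t+d),\qquad p(T)=1.
\]
The three added terms equal $\lambda_1^2p(t)$ multiplied by $1$, $b\chi(t+s)$ and $b^2\chi(t+s)\chi(t+r)$. The substitution of Appendix \ref{app:ex} therefore applies with this value of $\dot p$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:ric}}\label{app}

\subsection{Existence}\label{app:ex}

The quantities $t+s$ and $t+r$ are constant along characteristics. For the kernels \eqref{eq:P}, the derivative of $\Ph$ along them is therefore $0$, and those of $P_{11}$, $P_{12}$ and $P_{22}$ are
\[
\dot p(t),\qquad b\,\dot p(t)\chi(t+s),\qquad b^2\,\dot p(t)\chi(t+s)\chi(t+r).
\]
The three quotients in \eqref{eq:ric} are the same expressions with $\lambda^2\chi(t)p(t)^2/p(t+d)$ in place of $\dot p(t)$. For $t>T-d$, their numerators vanish together with the denominator. So \eqref{eq:ric} follows from \eqref{eq:p}.

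Condition \eqref{eq:bd} holds because $\chi(t-d)=1$ on $[0,T]$. Condition \eqref{eq:fin} holds because $p(T)=1$ and $\chi(T+s)=0$ for $s>-d$. Finally, $\Ph(t,0)=\sigma^2p(t+d)>0$ for $t\le T-d$.

\subsection{Uniqueness}

Let $\tilde P$ be any solution and put $\Delta=\tilde P-P$. The kernel $\tilde P_{\hat{22}}$ is constant along characteristics, so \eqref{eq:bd} and \eqref{eq:fin} give
\begin{equation}\label{eq:tr}
\tilde P_{\hat{22}}(t,s)=\sigma^2\tilde P_{11}(t+s+d)\ \text{ if }t+s\le T-d,\qquad \tilde P_{\hat{22}}(t,s)=0\ \text{ otherwise}.
\end{equation}
It thus suffices to compare the other three kernels. Let $m(t)$ be the supremum of $|\Delta_{11}|$, $|\Delta_{12}|$ and $|\Delta_{22}|$ over all points whose time coordinate lies in $[t,T]$. The function $m$ is bounded and nonincreasing, and $m(T)=0$ by \eqref{eq:bd} and \eqref{eq:fin}. We show that $m(t_0)=0$ implies $m=0$ on $I=[(t_0-d)_+,t_0]$. Finitely many applications then give $m(0)=0$.

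Let $\tau\in I$. Since $\tau+d\ge t_0$, \eqref{eq:tr} gives $\tilde P_{\hat{22}}(\tau,0)=\Ph(\tau,0)$. For both solutions, the right-hand sides of \eqref{eq:ric} at time $\tau$ are therefore products of two bounded kernels with the same bounded factor $\sigma^{-2}\chi(\tau)q(\tau+d)$. Hence they differ by at most $Cm(\tau)$, for a constant $C$.

Put $\varepsilon(t)=C\int_t^{t_0}m(\tau)\,d\tau$. From a point with time coordinate $t\in I$, integrate forward along the characteristic until it reaches either time $t_0$, where $\Delta=0$, or the boundary, where \eqref{eq:bd} applies. As $\varepsilon$ is nonincreasing, we obtain in turn
\[
|\Delta_{11}(t)|\le\varepsilon(t),\qquad|\Delta_{12}(t,s)|\le(1+|b|)\,\varepsilon(t),\qquad|\Delta_{22}(t,s,r)|\le(1+|b|+b^2)\,\varepsilon(t).
\]
So $m(t)\le(1+|b|+b^2)\,C\int_t^{t_0}m(\tau)\,d\tau$ on $I$, and Gronwall's lemma gives $m=0$ on $I$.

\begin{remark}\label{rem:null}
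Suppose that the conditions on the kernels of several variables are imposed only on almost every characteristic. By Fubini's theorem, one can discard a null family of characteristics so that, on each remaining one, the boundary value and, at almost every time, the right-hand side involve only remaining characteristics. Taking the supremum $m$ over these, the same proof gives uniqueness up to null sets.
\end{remark}

\subsection{Bounds on $P_{11}(0)$}

Comparing \eqref{eq:q} with the exponential series gives $1\le q(0)\le e^{\lambda^2T}$. Also, $q(0)>1$ exactly when $\lambda\ne0$ and $T>d$. This proves (i).

If $a_0,\dots,a_n>0$, these numbers are nonincreasing, hence at most $1$, and each step of the recursion subtracts at least $d\lambda^2$. For $T\le nd$ we conclude that
\[
a_n\le1-nd\lambda^2\le1-\lambda^2T\le e^{-\lambda^2T}\le P_{11}(0),
\]
which is (ii). \qed

\end{document}
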